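# When Is Mode Collapse Optimal for Push-forward Generative Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz generator that covers several separated modes must place mass between them. It can avoid this cost by giving up modes. We determine which option the best generator takes, for the Kullback-Leibler divergence from the generated law to a Gaussian mixture. For $k$ components of variance $\sigma^2$ at mutual distance $D\gg\sigma$, we compute the limit of the optimal divergence over all $L$-Lipschitz maps of any latent dimension. With equal weights there is exactly one phase transition, at a Lipschitz constant of order $D^3/\sigma^2$. Above it, the optimal generator is asymptotically balanced. Below it, one mode dominates and the others share the remaining mass equally. For two modes the transition is continuous and occurs at $L=\sqrt{2\pi}\,D^3/(96\sigma^2)$. For three or more it is discontinuous. We also prove a non-asymptotic collapse theorem for arbitrary separated means and weights.

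## 1 Introduction

A push-forward generative model samples from $g_\#\mu_p$, where $\mu_p=\mathrm N(0,\mathrm{Id}_p)$ and $g:\mathbb R^p\to\mathbb R^d$. Salmona et al. (2022) used Gaussian isoperimetry to show that multimodal targets force $\mathrm{Lip}(g)$ to be large. For instance, an exact fit of two equally weighted Gaussians at distance $D$ requires $\mathrm{Lip}(g)\ge\sigma e^{D^2/8\sigma^2}$.

Two features of their paper suggest a further question. Their lower bound on $d_{\mathrm{KL}}(g_\#\mu_p\|\nu)$ depends on the proportions that $g$ gives to the modes, and it weakens as these become very unequal. In their experiments, a spectrally normalized GAN drops one mode instead of bridging the two. So *which proportions does the best $L$-Lipschitz generator choose?*

We study this question for
$$\nu=\sum_{i=1}^k\lambda_i\,\mathrm N(m_i,\sigma^2\mathrm{Id}_d),\qquad \mathcal K_\nu(L)=\inf\{d_{\mathrm{KL}}(g_\#\mu_p\|\nu):\ p\ge1,\ \mathrm{Lip}(g)\le L\},$$
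where $k\ge2$ and all $\lambda_i>0$. This divergence is also the objective of variational inference with normalizing flows.

**Contributions of the paper.** Theorem 1 reduces the problem, for distant equidistant modes, to the minimization of an explicit function of the proportions. Theorem 4 finds all its minimizers when the target is balanced. Below a threshold, collapse is a property of the global optimum, so better optimization or a larger latent space cannot remove it. This happens even though the same class contains generators whose total variation error tends to zero. Theorem 6 gives a collapse estimate at finite separation, with no symmetry assumption. Full proofs are in the supplementary sections.

## 2 Related Works

Isoperimetric limits on generators appear in Tanielian et al. (2020) and Salmona et al. (2022). Tam et al. (2026) extend them to moments of the Jacobian, and Mazza et al. (2026) bound the number of modes that a Lipschitz generator can represent. Issenhuth et al. (2023) introduced the Gaussian multi-bubble theorem of Milman and Neeman (2022) into this subject. They optimize precision among generators *assumed* to be balanced. We use the same theorem, but the proportions are our unknown.

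The mode-seeking behavior of this divergence is classical for rigid families, such as single Gaussians (Minka, 2005). Soletskyi et al. (2024) and Fogliani et al. (2026) study collapse as an outcome of training dynamics. To our knowledge, the optimal value, optimal proportions and collapse threshold have not been determined for the full Lipschitz class.

Our limit theorem follows the scheme of Modica (1987) and Baldo (1990) for phase separation. It is made uniform in $p$ by localization (Fradelizi and Guédon, 2006) combined with Caffarelli's contraction theorem, a combination used by Akopyan and Karasev (2018). The phase diagram resembles that of the Curie-Weiss-Potts model (Ellis and Wang, 1990), and our reduction to one variable is modeled on the classical one. Here the quadratic Potts interaction is replaced by a Gaussian isoperimetric profile, which needs different estimates.

## 3 Optimal push-forward measures and mode proportions

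Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\varphi\circ\Phi^{-1}$. Set
$$D=\min_{i\ne j}\|m_i-m_j\|,\qquad \beta=\frac{D^3}{24\sqrt2\,\sigma^2L}.$$
Let $w_i(g)$ be the mass that $g_\#\mu_p$ gives to the Voronoi cell of $m_i$, with ties broken by index. For a probability vector $w$, define
$$J(w)=\sup\mathbb E[Z_\tau],\qquad F_\beta(w)=\sum_i w_i\log\frac{w_i}{\lambda_i}+\beta J(w).$$
The supremum is over all couplings of $Z\sim\mu_k$ with a random index $\tau$ of law $w$. Write $\bar w=(1/k,\dots,1/k)$ and $E_k=\mathbb E\max_iZ_i$. The function $J$ vanishes at the vertices of the probability simplex and reaches its maximum $E_k$ at $\bar w$.

### 3.1 The limit of the optimal divergence

A *critical sequence* is a sequence of pairs $(\nu_n,L_n)$ such that $k$ and $\lambda$ are fixed, the means of $\nu_n$ are equidistant, $D_n/\sigma_n\to\infty$, and $\beta_n\to\beta\in(0,\infty)$. The data dimension $d_n$ may vary freely.

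**Theorem 1.** *Consider a critical sequence and a probability vector $w$.*

1. *If $g_n:\mathbb R^{p_n}\to\mathbb R^{d_n}$ is $L_n$-Lipschitz and $w(g_n)\to w$, then $\liminf d_{\mathrm{KL}}(g_{n\#}\mu_{p_n}\|\nu_n)\ge F_\beta(w)$.*
2. *There are such maps, with $p_n=d_n+k-1$, whose divergence tends to $F_\beta(w)$.*
3. *If $d_n=d$ is fixed, the maps in 2 can instead be chosen to be bi-Lipschitz homeomorphisms of $\mathbb R^d$.*

*Sketch of proof.* Passing between two modes at speed $L$ costs
$$\frac1L\int_0^D\frac{\min(s,D-s)^2}{2\sigma^2}\,ds=\frac{D^3}{24\sigma^2L}$$
per unit of latent interface. The least interface compatible with the masses $w$ is $J(w)/\sqrt2$. Projection onto the convex hull of the means attains both values. See S2.1 and S2.2. ∎

Part 3 shows that normalizing flows reach the same optimum, so the results below also describe the best flows.

**Corollary 2.** *Along a critical sequence, $\mathcal K_{\nu_n}(L_n)\to\min F_\beta$. Suppose that $g_n$ is $L_n$-Lipschitz, that its divergence tends to this minimum, and that $w(g_n)\to w$. Then $w$ minimizes $F_\beta$, and*
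$$d_{\mathrm{TV}}\Big(g_{n\#}\mu_{p_n},\ \sum_iw_i\,\mathrm N(m_{i,n},\sigma_n^2\mathrm{Id})\Big)\to0 .$$

An optimal generator therefore reproduces the shape of each mode but may change its weight. Any imbalance in the target is amplified.

**Corollary 3.** *If $w$ minimizes $F_\beta$ and $\lambda_i>\lambda_j$, then $w_i/w_j>\lambda_i/\lambda_j$.*

### 3.2 The phase transition for balanced mixtures

Define
$$P(x)=\int\varphi(t)\Phi(t+x)^{k-1}dt,\qquad \ell(x)=\log\frac{(k-1)P(x)}{1-P(x)} .$$
Let $x_\beta\ge0$ be the largest solution of $\ell(x)=\beta x$, and set $\omega_\beta=P(x_\beta)$.

**Theorem 4.** *Let $\lambda=\bar w$. There is $\beta_k\in[2/\sqrt\pi,\ (\log k)/E_k]$ with the following properties.*

1. *For $\beta<\beta_k$, the only minimizer of $F_\beta$ is $\bar w$.*
2. *For $\beta>\beta_k$, the minimizers are exactly the $k$ permutations of*
$$\Big(\omega_\beta,\frac{1-\omega_\beta}{k-1},\dots,\frac{1-\omega_\beta}{k-1}\Big).$$
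*On this range $\omega_\beta>1/k$ is continuous and increasing, and $1-\omega_\beta=e^{-(4+o(1))\beta^2}$ as $\beta\to\infty$.*
3. *For $k=2$, we have $\beta_2=2/\sqrt\pi$ and $\omega_\beta\to1/2$ as $\beta\downarrow\beta_2$.*
4. *For $k\ge3$, we have $\omega_{\beta_k}>1/k$, and $F_{\beta_k}$ has exactly $k+1$ minimizers. Moreover, $\bar w$ is a strict local minimizer for all $\beta<\beta_k':=kE_k/(k-1)$, and $\beta_k'>\beta_k$.*

*Sketch of proof.* Strict log-concavity shows that a critical point has at most two distinct weights. At a minimizer, the larger one cannot be repeated. A rule of signs then shows that $\ell(x)=\beta x$ has at most three solutions. See S2.4. ∎

In particular, it is never optimal to favor an intermediate number of modes. With many modes, the jump is almost total.

**Corollary 5.** *As $k\to\infty$, we have $\beta_k\sim\sqrt{(\log k)/2}$, $\beta_k'\sim2\beta_k$ and $\omega_{\beta_k}=1-k^{-1+o(1)}$. The critical Lipschitz constant is thus*
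$$(1+o(1))\,\frac{D^3}{24\sigma^2\sqrt{\log k}} .$$

### 3.3 A non-asymptotic bound for general mixtures

We now allow arbitrary distinct means and write $\lambda_*=\max_i\lambda_i$. If $L\ge\sigma$, a generator can output the heaviest component alone. Hence $\mathcal K_\nu(L)<\log(1/\lambda_*)$, and the next result applies to all sufficiently near-optimal generators.

**Theorem 6.** *There are universal constants $C,c>0$ with the following property. Let $\Lambda=\min(\beta,D/\sigma)$ and assume $\Lambda^2\ge C\log k$. Then every $L$-Lipschitz map $g$ with $d_{\mathrm{KL}}(g_\#\mu_p\|\nu)\le\log(1/\lambda_*)$ satisfies*
$$\max_iw_i(g)\ge1-e^{-c\Lambda^2}.$$

Corollary 5 and Theorem 4 show that the condition $\beta\gtrsim\sqrt{\log k}$ and the exponent $\beta^2$ are sharp up to constants.

## 4 The two-mode case

Take $k=2$ and $\lambda=\bar w$, so that $J(w)=\sqrt2\,I(w_1)$. Along a critical sequence, the least divergence with limiting proportions $(w,1-w)$ is
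$$w\log(2w)+(1-w)\log(2-2w)+\frac{D^3}{24\sigma^2L}\,I(w)+o(1).$$
For $\sigma=1$, Corollary 8 of Salmona et al. gives the lower bound $D^3I(w)/(128L)+o(1)$ in this regime. It already has the cubic order. The threshold comes from the sharp constant and the competing entropy term.

Set $L_c=\sqrt{2\pi}\,D^3/(96\sigma^2)$. For $L<L_c$, the limiting dominant weight is the solution $\omega>1/2$ of
$$\log\frac{\omega}{1-\omega}=\sqrt{\frac8\pi}\,\frac{L_c}{L}\,\Phi^{-1}(\omega).$$
The minority weight is about $0.06$ at $L=0.9L_c$, and about $3\cdot10^{-8}$ at $L=L_c/2$.

At these same values of $L$, the generator of S2.2 with $w=\lambda$ satisfies $g_\#\mu_p\ge(1-O(D/L))\,\nu$. Both $d_{\mathrm{TV}}(g_\#\mu_p,\nu)$ and $d_{\mathrm{KL}}(\nu\|g_\#\mu_p)$ are then $O(\sigma^2/D^2)$. By these two criteria the class contains an almost perfect fit, yet the objective prefers to collapse.

## 5 Discussion

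For two modes there are three scales. A Lipschitz constant $L\gg D$ suffices for a fit in total variation. The Kullback-Leibler optimum becomes balanced only at order $D^3/\sigma^2$. An exact fit needs at least $\sigma e^{D^2/8\sigma^2}$.

Our sharp results concern equidistant means, and the limit $k\to\infty$ is taken after $D/\sigma\to\infty$. We do not determine the phase diagram for other geometries. We also make no claim about training dynamics or adversarial losses.

## S1 Organization and preliminaries

This section collects notation and known results. Section S2 proves the statements in order. We rescale so that $\sigma=1$, write $\rho=g_\#\mu_p$, and usually omit the index $n$.

**Distance from the modes.** Define the 1-Lipschitz functions
$$t_i(x)=\max_{j\ne i}\frac{\langle x-m_i,m_j-m_i\rangle}{\|m_j-m_i\|},\qquad t=\min_it_i .$$
For $i\neq j$ we have $t_i+t_j\ge D$, and $\{t_i<D/2\}$ lies inside the $i$-th Voronoi cell. For equidistant means, the closed cell is $\{t_i\le D/2\}$, so $t\le D/2$ everywhere. A union bound gives
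$$\nu(t\ge s)\le ke^{-s^2/2},\qquad s\ge0.\tag{1}$$

**The function $J$.** Changing $\tau$ on an event of probability $\varepsilon\le1/2$ changes $\mathbb E Z_\tau$ by $O_k(\varepsilon\sqrt{\log(1/\varepsilon)})$. Thus $J$ has this modulus of continuity.

Let $\Psi(a)=\mathbb E\max_i(Z_i+a_i)$, and let $\Omega_i(a)$ be the region where $z_i+a_i$ is maximal. Then $\partial_i\Psi(a)=\mu_k(\Omega_i(a))$, and
$$J(w)\le\Psi(a)-\langle a,w\rangle,\quad\text{with equality if }w=\nabla\Psi(a).\tag2$$
Every positive $w$ has this form, since the right side is then coercive in $a$ modulo constants. Write $\mathrm{Per}$ for Gaussian perimeter. For $w=\nabla\Psi(a)$, Gaussian integration by parts gives
$$J(w)=\sum_i\mathbb E[Z_i\mathbf 1_{\Omega_i}]=\sum_i\partial_i^2\Psi(a)=\frac1{\sqrt2}\sum_i\mathrm{Per}(\Omega_i).\tag3$$

**Isoperimetry.** By Theorem 1.1 of Milman and Neeman (2022), the partitions $\Omega(a)$ minimize perimeter for their masses. That is, every Borel partition $(B_i)_{i\le k}$ of $\mathbb R^p$, $p\ge k-1$, with Gaussian masses $w$ satisfies
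$$\sum_i\mathrm{Per}(B_i)\ge\sqrt2\,J(w).\tag4$$
Null cells can be discarded without changing either side.

Theorem 1 of Salmona et al. states that, for an $L$-Lipschitz $g$, the $r$-extension $A_r$ of a Borel set $A$ satisfies
$$\rho(A_r)\ge\Phi\big(\Phi^{-1}(\rho(A))+r/L\big).\tag5$$

**Mills ratio.** Put $R=\varphi/\Phi$ and $Q(s)=s+R(s)>0$. Then $R'=-RQ$, $Q'=1-RQ$ and $Q''=R''=R(Q^2-Q')$. Sampford (1953) proved that
$$0<Q'<1,\qquad Q''>0.\tag6$$
In particular $Q'<Q^2$.

## S2 Proofs of the theoretical results

### S2.1 Proof of Theorem 1, lower bound

We first reduce the latent dimension.

**Lemma S1.** *Let $f_1,\dots,f_m$ be bounded and continuous on $\mathbb R^p$, with $\int f_j\,d\mu_p>0$. There is a 1-Lipschitz map $T:\mathbb R^m\to\mathbb R^p$ with $\int f_j\circ T\,d\mu_m\ge0$ for all $j$.*

*Proof.* Let $\varphi_p$ be the density of $\mu_p$. Consider the log-concave probability measures $\pi$ on a large closed ball that satisfy $\int f_j\varphi_p\,d\pi\ge0$ for all $j$. This set contains the uniform measure. By Borell (1974), it is weakly compact, and each member has a log-concave density on the affine hull of its support. Choose a member $\pi$ whose covariance has the least trace.

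Suppose its affine hull has dimension at least $m+1$. By the Borsuk-Ulam theorem, some hyperplane bisects $\pi$ and all the signed measures $f_j\varphi_p\pi$. Both normalized halves belong to the set. Their barycenters differ, so one of them has a covariance of smaller trace, a contradiction.

The dimension is therefore at most $m$. On this affine hull, the normalized measure $\varphi_p\pi$ has a log-concave density with respect to a standard Gaussian. By Caffarelli (2000), any such measure is a 1-Lipschitz image of that Gaussian. ∎

Pass to a subsequence realizing the lower limit, which we may assume finite. Fix $\delta\in(0,1/4)$ and put $U=\frac12(t-\delta D)_+^2$. This function is bounded and continuous.

**Step 1: separating the two costs.** By (1),
$$\int_{\{t>\delta D\}}e^U\,d\nu\le ke^{-\delta^2D^2/2}\Big(1+\int_0^\infty se^{-s\delta D}ds\Big)\to0 .$$
Hence, for uniformly bounded measurable functions $f=f_n$, the Donsker-Varadhan inequality applied to $U+f$ gives
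$$d_{\mathrm{KL}}(\rho\|\nu)\ge\int U\,d\rho+\int f\,d\rho-\log\int e^f\,d\nu-o(1).\tag7$$
Taking $f=0$ shows that $\int U\,d\rho$ is bounded.

**Step 2: the interface cost.** Define
$$\chi(s)=\Big(1-\Big(\frac{(s-\delta)_+}{1/2-\delta}\Big)^3\Big)_+,\qquad u_i=\chi(t_i\circ g/D).$$
The sets $\{u_i>0\}$ are disjoint, and $t_i\circ g=t\circ g$ on the $i$-th one. Almost everywhere, therefore,
$$U\circ g\ge(1-2\delta)^3\frac{D^3}{48L}\sum_i\|\nabla u_i\|,\qquad 0\le1-\sum_iu_i\le\frac{32\,U\circ g}{D^2}.\tag8$$
Since $\int u_i\,d\mu_p\le w_i(g)$, the second bound implies $\int u_i\,d\mu_p\to w_i$.

Apply Lemma S1 to the $k$ functions $u_i-\int u_i\,d\mu_p+1/n$ and to $\int U\,d\rho+1/n-U\circ g$. The map $\tilde g=g\circ T$ is $L$-Lipschitz on $\mathbb R^{k+1}$, so (8) holds for $\tilde g$ and $\tilde u_i=u_i\circ T$. Using $\sum_i\tilde u_i\le1$, we also get
$$\int\tilde u_i\,d\mu_{k+1}\to w_i,\qquad\int U\circ\tilde g\,d\mu_{k+1}\le\int U\,d\rho+1/n .$$

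As $D^3/(48L)\to\beta/\sqrt2>0$, the $\tilde u_i$ are bounded in $BV_{\mathrm{loc}}(\mathbb R^{k+1})$. Every subsequence thus has a further subsequence converging almost everywhere. The limits sum to one and have vanishing pairwise products. They are therefore the indicators of a partition with masses $w$. Lower semicontinuity of the total variation, (8) and (4) give
$$\liminf\int U\,d\rho\ge(1-2\delta)^3\beta J(w).\tag9$$

**Step 3: conclusion.** In (7), let $f$ equal a constant $b_i$ on the $i$-th Voronoi cell. The two terms containing $f$ tend to $\langle b,w\rangle-\log\sum_i\lambda_ie^{b_i}$. The supremum of this expression over $b$ is $\sum_iw_i\log(w_i/\lambda_i)$. Combining with (9) and letting $\delta\to0$ proves part 1. ∎

### S2.2 Proof of Theorem 1, constructions

By part 1, upper bounds on the divergence suffice. By continuity of $F_\beta$ and a diagonal argument, we may assume $w=\nabla\Psi(a)$ with $\sum_i a_i=0$.

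Regard $\mathsf E=\{z\in\mathbb R^k:\sum_iz_i=0\}$ as a subspace of $\mathbb R^d$. After an isometry, $m_i=\kappa(e_i-\bar w)$ with $\kappa=D/\sqrt2$. Let $\Pi$ be the nearest-point projection onto the convex hull of the means. Up to scaling and translation, this is the sparsemax map of Martins and Astudillo (2016). Put
$$L'=L(1-D^{-1/2}),\qquad S(z)=\Pi(L'(z+a)),\qquad\eta=\kappa/L'\to0 .$$

Let $Z$ be standard Gaussian on $\mathsf E$, and let $\tau$ maximize $Z_i+a_i$. Then $\tau$ has law $w$. Let $\Delta$ be the gap between the two largest values of $Z_i+a_i$.

With probability $1-O(\eta^2)$, no third value is within $\eta$ of the largest. On this event $S(Z)$ lies on an edge, and
$$\|S(Z)-m_\tau\|^2=\frac{\kappa^2}{2}(1-\Delta/\eta)_+^2 .$$
Moreover, $\mathbb P(\Delta>s)=\sum_i\partial_i\Psi(a-se_i)$. So $\Delta$ has a continuous density on $[0,\infty)$, equal to $J(w)$ at zero by (3). It follows that
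$$\tfrac12\mathbb E\|S(Z)-m_\tau\|^2=\frac{\kappa^2\eta}{12}\big(J(w)+o(1)\big)+O(\kappa^2\eta^2)\to\beta J(w).\tag{10}$$

**Part 2.** Take $g(z,z')=S(z)+z'$ on $\mathsf E\times\mathbb R^d$. Its Lipschitz constant is at most $\sqrt{L'^2+1}\le L$ for large $n$.

Compare the joint law of $(\tau,g)$ with that of a label of law $\lambda$ and a sample from the corresponding component. Data processing, the chain rule and convexity give
$$d_{\mathrm{KL}}(\rho\|\nu)\le\sum_iw_i\log\frac{w_i}{\lambda_i}+\tfrac12\mathbb E\|S(Z)-m_\tau\|^2\to F_\beta(w).$$
Finally, $S(Z)=m_\tau$ when $\Delta\ge\eta$. Hence $\rho\ge\sum_i(w_i-O(\eta))\,\mathrm N(m_i,\mathrm{Id}_d)$, and $w(g)\to w$.

**Part 3.** Let $d$ be fixed, and extend $S,\tau,\Delta,\Omega_i$ to $\mathbb R^d$ through the orthogonal projection onto $\mathsf E$. Put $\pi_i=\mu_d(\cdot\,|\,\Omega_i)$ and fix $\varepsilon>0$. We claim that there are $c>0$ and maps $T_i(z)=\nabla\phi_i(z)+cz$ such that
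$$\int\Big(\tfrac12\|T_i\|^2-\tfrac12\|z\|^2-\log\det\nabla T_i\Big)d\pi_i\le\log w_i+\varepsilon,\tag{11}$$
where each $\phi_i$ is smooth and convex, with bounded gradient and Hessian.

Indeed, let $\nabla\phi$ be the Brenier map from $\pi_i$ to $\mu_d$. For this map, the integrand equals $\log w_i$ almost everywhere, by the Monge-Ampère equation (McCann, 1997). Replace $\phi$ by its largest $M$-Lipschitz convex minorant. This does not increase the gradient norm, and it changes nothing near points where $\|\nabla\phi\|<M$. Then mollify and add $c\|z\|^2/2$. Hessians of mollifications converge almost everywhere, and the determinant is at least $c^d$. Remove the mollification and then let $M\to\infty$. Dominated convergence and Fatou's lemma bound the upper limit of the integral by $\log w_i+O(c)$, which proves the claim.

Write $S=\sum_i\theta_im_i$ in barycentric coordinates and set $g=S+\sum_i\theta_iT_i$. For two points $z,z'$, let $v=z-z'$ and $y=S(z)-S(z')$. Then
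$$g(z)-g(z')=y+\sum_i(\theta_i(z)-\theta_i(z'))T_i(z')+\sum_i\theta_i(z)(T_i(z)-T_i(z')).$$
Here $\|y\|\le L'\|v\|$ and $\langle y,v\rangle\ge0$. The first sum is $O(\|y\|/D)$, because the differences $T_i-T_j$ are bounded. The second sum is $O(\|v\|)$, and its inner product with $v$ is at least $c\|v\|^2$.

Thus $\mathrm{Lip}(g)\le L'(1+O(1/D))+O(1)\le L$ for large $n$. We also have
$$c\|v\|\le\|g(z)-g(z')\|+O(\|y\|/D),\qquad\|y\|\le2\|g(z)-g(z')\|+O(\|v\|).$$
So $\|g(z)-g(z')\|\ge c\|v\|/2$ for large $n$. By invariance of domain, $g$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$.

Change variables, and bound the density of $\nu$ below by its $\tau$-th term. With $Z\sim\mu_d$,
$$d_{\mathrm{KL}}(\rho\|\nu)\le\mathbb E\Big[\tfrac12\|g(Z)-m_\tau\|^2-\tfrac12\|Z\|^2-\log|\det\nabla g(Z)|-\log\lambda_\tau\Big].$$
On $\{\Delta>\eta\}$ we have $g=m_\tau+T_\tau$, which also shows that $w(g)\to w$. By (11), this event contributes at most $\sum_iw_i\log(w_i/\lambda_i)+\varepsilon+o(1)$.

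The complementary event has vanishing probability. On it, $|\det\nabla g|\ge(c/2)^d$ and $\|g-S\|=O(1+\|Z\|)$. By (10) and Minkowski's inequality, it contributes at most $\beta J(w)+o(1)$. A diagonal argument in $\varepsilon$ completes the proof. ∎

### S2.3 Proofs of Corollaries 2 and 3

We first describe the minimizers. Suppose $w$ has a zero entry. Replacing it by $(1-\varepsilon)w+\varepsilon\lambda$ lowers the entropy term by an amount of order $\varepsilon\log(1/\varepsilon)$, which exceeds the change in $\beta J$. So all minimizers of $F_\beta$ are positive.

By (2), we can then minimize
$$\sum_iw_i\log(w_i/\lambda_i)+\beta\big(\Psi(a)-\langle a,w\rangle\big)$$
in $a$ and $w$, in either order. The minimizers of $F_\beta$ are thus exactly the vectors $w=\nabla\Psi(a)$, where $a$ minimizes
$$G_\beta(a)=\beta\Psi(a)-\log\sum_i\lambda_ie^{\beta a_i}.$$
For such $a$, with $h(x)=\int R(s-x)\prod_j\Phi(s-a_j)\,ds$, we have
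$$w_i=h(a_i)=\frac{\lambda_ie^{\beta a_i}}{\sum_j\lambda_je^{\beta a_j}}.\tag{12}$$
The function $h$ is strictly increasing.

*Proof of Corollary 2.* The convergence of $\mathcal K$ and the minimality of $w$ follow from Theorem 1 and compactness of the simplex.

Let $\nu_w$ be the reweighted mixture. Fix $s\in(0,1)$ and any Borel sets $B=B_n$. In (7), take $f=\log(w_i/\lambda_i)+s\mathbf 1_B$ on the $i$-th cell. Using (9) and letting $\delta\to0$, we obtain
$$s\rho(B)\le\log\big(1+(e^s-1)\nu_w(B)\big)+o(1)\le s\nu_w(B)+s^2+o(1).$$
Hence $\limsup d_{\mathrm{TV}}(\rho,\nu_w)\le s$, and $s$ is arbitrary. ∎

*Proof of Corollary 3.* If $w_i<w_j$, swapping these entries lowers the entropy term and preserves $J$. So $w_i\ge w_j$, and hence $a_i\ge a_j$. By (12),
$$w_i/w_j=(\lambda_i/\lambda_j)\,e^{\beta(a_i-a_j)}>1 .$$
Therefore $a_i>a_j$, and the same identity gives the claim. ∎

### S2.4 Proof of Theorem 4

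Throughout, $\lambda=\bar w$.

**Lemma S2.** *Up to permutations and additive constants, every minimizer of $G_\beta$ is $xe_1$ for some $x\ge0$.*

*Proof.* Write the integrand of $h$ as $e^{-V(s-x)-W(s)}$, where $V=-\log R$ and $W=-\sum_j\log\Phi(\cdot-a_j)$. By (6), $V''>0$ and $W''>0$. Under the normalized integrand, the variance inequality of Brascamp and Lieb (1976) gives
$$(\log h)''=\mathrm{Var}(V')-\mathbb EV''\le\mathbb E\frac{(V'')^2}{V''+W''}-\mathbb EV''<0 .$$
By (12), $\log h(a_i)-\beta a_i$ does not depend on $i$. So the $a_i$ take at most two values. If there are two, the larger value $x$ satisfies $h'(x)<\beta h(x)$.

Suppose that $a_1=a_2=x$. At the point $a+\varepsilon(e_1-e_2)$, the integral formula for $\nabla\Psi$ gives $\partial_1\Psi-\partial_2\Psi=2\varepsilon h'(x)+o(\varepsilon)$. The second derivative of $G_\beta$ in this direction is therefore $2\beta(h'(x)-\beta h(x))<0$. This contradicts minimality. ∎

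Since $\partial_1\Psi(xe_1)=P(x)$, the derivative of $x\mapsto G_\beta(xe_1)$ has the sign of $\ell(x)-\beta x$. We have $\ell(0)=0$. Also,
$$\Phi(-x/\sqrt2)\le1-P(x)\le(k-1)\Phi(-x/\sqrt2),\tag{13}$$
so $\ell(x)\sim x^2/4$ as $x\to\infty$. In particular, $x_\beta$ is well defined.

The function $P$ is the distribution function of $\max_{j\ge2}Z_j-Z_1$, which is $\sqrt2$-Lipschitz in $Z$. So (5) yields $P'\ge I(P)/\sqrt2$. With $z=\Phi^{-1}(P(x))$, convexity of $R$ gives
$$\ell'(x)=\frac{P'}{P(1-P)}\ge\frac{R(z)+R(-z)}{\sqrt2}\ge\frac2{\sqrt\pi}.\tag{14}$$
The last inequality is strict unless $z=0$.

**Lemma S3.** *For $\beta\ge1$, the function $\ell(x)-\beta x$ has at most three real zeros, counted with multiplicity.*

*Proof.* In this proof, $n=k-1$. The zeros are those of
$$nP(x)-e^{\beta x}(1-P(x))=\int\varphi(t-x)\Big[n\Phi(t)^n-e^{\beta t-\beta^2/2}\big(1-\Phi(t-\beta)^n\big)\Big]dt .$$
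Up to a positive factor, this is a Laplace transform in $x$. By the classical rule of signs, its number of zeros is at most the number of sign changes of the bracket. (To prove the rule, multiply the transform by $e^{-xt_0}$, where $t_0$ is a sign change. Then differentiate, apply Rolle's theorem, and induct.)

The bracket has the sign of
$$\log n+n\log\Phi(t)-\log\big(1-\Phi(t-\beta)^n\big)-\beta t+\beta^2/2 .$$
The second derivative of this expression is $nR'(t)+H'(t-\beta)$, where $H=(\Phi^n)'/(1-\Phi^n)$. By Rolle's theorem, it suffices to show that $H'(t-\beta)/(-R'(t))$ is strictly increasing.

Put $s=t-\beta$, $v=-\log\Phi(s)>0$ and $q(v)=n/\sum_{j=0}^{n-1}e^{jv}$. Then $H(s)=R(-s)q(v)$, so
$$\frac{H'(s)}{-R'(t)}=\frac{-R'(-s)}{-R'(t)}\,q(v)+\frac{R(-s)R(s)}{R(t)Q(t)}\,\big(-q'(v)\big).\tag{15}$$

The function $q$ is nonincreasing and convex on $[0,\infty)$. To see the convexity, let $X\in\{0,\dots,n-1\}$ have weights proportional to $e^{jv}$. Then $q''/q=2(\mathbb EX)^2-\mathbb EX^2$. Since $\mathbb EX\ge(n-1)/2$, we have $\mathbb EX^2\le(n-1)\mathbb EX\le2(\mathbb EX)^2$.

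As $v$ decreases with $t$, both $q(v)>0$ and $-q'(v)\ge0$ are nondecreasing in $t$. The first fraction in (15) is strictly increasing, because $-R'$ is positive and strictly decreasing. The second fraction has logarithmic derivative
$$Q(-s)-Q(s)+Q(t)-Q'(t)/Q(t).\tag{16}$$

For $s\le0$, (16) is positive, because $Q$ increases and $Q'<Q^2$.

For $s>0$, the inequality $Q'(-s)<Q(-s)^2$ reads $Q(-s)(2Q(-s)+s)>1$. This forces $Q(-s)>1/(s+\sqrt2)$. By convexity, $Q(t)-Q(s)\ge Q'(0)=1-2/\pi$. Finally, $Q'(t)/Q(t)<1/t\le1/(s+1)$. So (16) is at least
$$\frac1{s+\sqrt2}-\frac1{s+1}+1-\frac2\pi\ \ge\ \frac1{\sqrt2}-\frac2\pi\ >\ 0 .$$
Hence (15) is strictly increasing. ∎

**Lemma S4.** *We have $\ell'(0)=kE_k/(k-1)$. If $k\ge3$, then $\ell''(0)<0$.*

*Proof.* Let $M=\max_{i\le k}Z_i$, which has density $k\varphi\Phi^{k-1}$, and let $X=R(M)$. Differentiation and integration by parts give
$$P(0)=\frac1k,\qquad P'(0)=\frac{k-1}k\,\mathbb EX=\frac{E_k}k,\qquad P''(0)=\frac{(k-1)(k-2)}{2k}\,\mathbb EX^2 .$$
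This yields the value of $\ell'(0)$, and
$$\ell''(0)=k(k-2)\big(\tfrac12\mathbb EX^2-(\mathbb EX)^2\big).$$

The variable $Y=-\log\Phi(M)$ is exponential. We have $X=\psi(Y)$, where $\psi(0)=0$ and $\psi'(-\log\Phi(s))=Q(s)$. So $\psi$ is increasing and strictly concave, and hence strictly subadditive. By lack of memory, $\mathbb E(X-s)_+<\mathbb P(X>s)\,\mathbb EX$ for every $s>0$. Integrating in $s$ gives $\frac12\mathbb EX^2<(\mathbb EX)^2$. ∎

*Proof of Theorem 4.* **Part 1.** The function $F_\beta$ is affine in $\beta$, and $\bar w$ is the unique minimizer of $F_0$. So $\bar w$ is a minimizer exactly on a closed interval $[0,\beta_k]$, and it is the only one for $\beta<\beta_k$. Comparing $F_\beta(\bar w)=\beta E_k$ with $F_\beta(e_1)=\log k$ gives the upper bound on $\beta_k$. For $\beta\le2/\sqrt\pi$, (14) excludes positive zeros of $\ell(x)-\beta x$. Lemma S2 then gives the lower bound.

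**Part 2.** Suppose $xe_1$ minimizes $G_\beta$ and $x>0$. Then $\beta>1$, and $\ell(y)-\beta y$ changes sign from negative to positive at $y=x$. This function is positive at infinity. So if it had any zero beyond $x$, it would have at least two, counted with multiplicity. Together with $0$ and $x$, that would contradict Lemma S3. Hence $x=x_\beta$.

With Lemma S2, this identifies the minimizers for $\beta>\beta_k$. The largest zero increases with $\beta$. It is continuous on this range, because limits of minimizers are minimizers. As $\beta\to\infty$, (13) gives $x_\beta\sim4\beta$ and the stated estimate of $1-\omega_\beta$.

**Part 3.** For $k=2$, we have $P(x)=\Phi(x/\sqrt2)$, and the first inequality in (14) is an equality. So $\ell$ is strictly convex on $[0,\infty)$, with $\ell'(0)=2/\sqrt\pi$. For larger $\beta$, the point $0$ is not a local minimizer of $G_\beta$. Thus $\beta_2=2/\sqrt\pi$, and strict convexity gives $x_\beta\to0$ as $\beta\downarrow\beta_2$.

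**Part 4.** By Lemma S4, $\ell(x)<\beta_k'x$ for small $x>0$. So $\bar w$ is not a minimizer at $\beta_k'$, and $\beta_k<\beta_k'$. Since $\ell(x)/x\to\beta_k'$ as $x\to0$, the zeros $x_\beta$ stay away from $0$ as $\beta\downarrow\beta_k$. Their limit gives a minimizer at $\beta_k$, and it equals $x_{\beta_k}$ by the argument of part 2. Together with $\bar w$, we obtain exactly $k+1$ minimizers.

Finally, symmetry and (3) give $\nabla^2\Psi(0)=\frac{E_k}{k-1}\mathrm{Id}$ on $\mathsf E$. By (2), $-J$ is the Legendre transform of $\Psi$ near $\bar w$. Hence
$$\nabla^2F_\beta(\bar w)=\big(k-\beta(k-1)/E_k\big)\mathrm{Id}\quad\text{on }\mathsf E,$$
which is positive definite for $\beta<\beta_k'$. ∎

### S2.5 Proof of Corollary 5

Put $b=\sqrt{2\log k}$, so that $E_k\sim b$. Let $M=\max_{j\ge2}Z_j$. Gaussian tail estimates give
$$b^{-2}\log\mathbb P(M\le sb)\to-\infty\quad(s<1),\qquad b^{-2}\log\mathbb P(M>sb)\to-\frac{s^2-1}2\quad(s\ge1).$$
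Since $P(x)=\mathbb P(M-Z_1\le x)$, for $y\ge0$ we deduce
$$\frac{\log P(yb)}{b^2}\to-\frac{(1-y)_+^2}2,\qquad\frac{\log(1-P(yb))}{b^2}\to-\min_{s\ge1}\frac{s^2-1+(s-y)_-^2}2 ,$$
where $r_-=\max(-r,0)$. Therefore
$$\frac{\ell(yb)}{b^2}\to\ell_\infty(y)=\begin{cases}y-y^2/2,&0\le y\le1,\\(1+(y-1)^2)/2,&1\le y\le2,\\y^2/4,&y\ge2.\end{cases}$$
These limits are locally uniform, by monotonicity.

Let $x=x_{\beta_k}>0$. Pass to a subsequence with $\beta_k/b\to\theta$ and $x/b\to y\in[0,\infty]$. The upper bound in Theorem 4 gives $\theta\le1/2$.

By (13), $\ell(x)\ge x^2/4-\log(2k)$, so $y<\infty$. If $y=0$, then $P(x)=k^{-1+o(1)}$. Then (14) and $R(z)\ge-z$ give $\ell'\ge(1-o(1))b/\sqrt2>\beta_k$ on $[0,x]$, which is impossible. So $y>0$ and $\ell_\infty(y)=\theta y$. This forces $y\in[1,2]$.

If $\theta<1/2$, then $y>1$ and $\omega_{\beta_k}\to1$. But
$$\beta_kE_k=\min F_{\beta_k}\ge\omega_{\beta_k}\log k-\log2,$$
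which gives $\theta\ge1/2$. Hence $\theta=1/2$.

Since $\ell_\infty(s)<s/2$ on $(1,2)$ and $x$ is the largest zero, we get $y=2$. Thus $1-\omega_{\beta_k}=k^{-1+o(1)}$. Finally, $\beta_k'\sim b\sim2\beta_k$. ∎

### S2.6 Proof of Theorem 6

We take the universal constant $C$ large enough for each inequality below. Let $A_i=\{t_i<D/4\}$ for $1\le i\le k$, and let $A_0$ be the complement of their union. Set $v_i=\rho(A_i)$. Relabel so that $v_1=\max_{i\ge1}v_i$, and put
$$\Sigma=\sum_{i\ge2}v_i\sqrt{\log(1/v_i)} .$$
Since $v_i\le1/2$ for $i\ge2$, we have $1-v_1\le v_0+2\Sigma$.

**An upper bound on $v_0$.** Using $\Phi(-3D/4)\le e^{-D^2/4}\Phi(-D/4)$, for $i\ge1$ we get
$$\nu(A_i)\le\lambda_*\big(\Phi(D/4)+k\Phi(-3D/4)\big)\le\lambda_* .$$
By (1), $\nu(A_0)\le k^2\lambda_*e^{-D^2/32}$. Data processing on this partition, together with the hypothesis on $g$, gives
$$v_0\,(D^2/32-2\log k)\le\sum_{i=0}^kv_i\log(1/v_i).$$
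For any $s\ge2$, the terms on the right satisfy
$$v_0\log\frac1{v_0}\le\frac{D^2v_0}{128}+e^{-D^2/128},\qquad v_1\log\frac1{v_1}\le1-v_1,$$
$$v_i\log\frac1{v_i}\le s\,v_i\sqrt{\log\frac1{v_i}}+e^{-s^2/2}\quad(i\ge2).$$
The last bound uses $v\log(1/v)\le\sqrt v$ when $v<e^{-s^2}$. Since $2\log k+1\le D^2/128$, we obtain
$$D^2v_0/64\le2s\Sigma+ke^{-s^2/2}+e^{-D^2/128}.\tag{17}$$

**A lower bound on $v_0$.** The $D/4$-extensions of $A_1,\dots,A_k$ are disjoint. Let $r=\min(1,D/(4L))$. For $z\le0$ and $0\le u\le1$, we have $\varphi(z+u)\ge e^{-1/2}\varphi(z)$. So (5) gives
$$v_0\ge e^{-1/2}r\sum_{i\ge2}I(v_i).$$
On $(0,1/2]$, $I(v)$ is at least a universal multiple of $v\sqrt{\log(1/v)}$. Also, $D^2r=\min(D^2,6\sqrt2\,\beta)\ge\Lambda$. Hence $D^2v_0/64\ge c_1\Lambda\Sigma$ for a universal $c_1>0$.

**Conclusion.** Choose $s=c_1\Lambda/4\ge2$. Then $2s\Sigma\le D^2v_0/128$, and (17) yields
$$2s\Sigma\le D^2v_0/128\le ke^{-s^2/2}+e^{-D^2/128}.$$
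Therefore
$$1-v_1\le v_0+2\Sigma\le2\big(ke^{-c_1^2\Lambda^2/32}+e^{-\Lambda^2/128}\big)\le e^{-c\Lambda^2}.$$
Since $A_1$ lies in a single Voronoi cell, the theorem follows. ∎
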